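\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\Proof}{\noindent{\bf\underline{Proof}.}\ }
\newcommand{\EndProof}{~~\rule{1mm}{2mm}\par\medskip}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\lambda}

\title{Identification of an arbitrary relaxation kernel in an unknown body using two boundary measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf\underline{Abstract}:}
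We study a system with persistent memory in which the relaxation kernel, the coefficients and the shape of the body are all unknown. The body is excited once, starting from rest, and two scalar fluxes are recorded on its boundary. We prove that these records determine the kernel up to a constant factor, in every space dimension. No parametric form and no analyticity of the kernel is assumed. If the kernel is singular, for example of Abel type, and the body is regular near the excited part of the boundary, records of \emph{any} length $T$ determine the kernel on $[0,T)$. When the body is a slab they determine its whole profile too. For a slab with a bounded kernel the critical length of the records is \emph{three travel times.} One flux is not enough, even if it is recorded forever.

\section{Introduction}

Heat conduction with memory, nonfickian diffusion and viscoelastic shear in an inhomogeneous body $\Omega\subset\R^d$ lead to the equation
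\begin{equation}\label{eq:system}
\rho(x)\theta'(x,t)=\int_0^t N(t-s)\dv\bigl(a(x)\nabla\theta(x,s)\bigr)\dd s\,.
\end{equation}
It is the balance law $\rho\theta'=-\dv q$ for the flux $q=-N*(a\nabla\theta)$. The prime and the star denote derivative and convolution in time, and $N$ is the \emph{relaxation kernel.}

Avdonin and Pandolfi~\cite{AP} showed how to compute a weakly singular kernel from two flux measurements. Their sample is a known homogeneous slab, and one of their measurements starts from a prescribed nonzero temperature. In a real sample, however, a signal is delayed and spread by the inhomogeneities and by the boundary, as well as by the memory. So it is natural to ask whether the memory can be told apart from the structure of the body when neither is known.

We prove that it can, and that two scalar measurements are necessary and sufficient. We apply the temperature $f(t)b_0(x)$ on the boundary of a body at rest, and we read the flux with two sensors whose weights are $b_0(x)$ and $b_1(x)$. The following conditions hold throughout the paper.

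\medskip
\noindent{\bf\underline{Assumption}:}
\begin{itemize}
\item[\bf a)] \emph{The kernel} is a distribution $N=K''$, where $K$ is real, continuous on $\R$, zero for $t\le0$ and of polynomial growth. Its Laplace transform $\hat N=\la^2\hat K$ is \emph{positive real:} it maps $\Pi_0=\{\re\la>0\}$ into itself.
\item[\bf b)] \emph{The body} is $(\Omega,\rho,a,b_0,b_1)$, where
\begin{itemize}
\item[\bf b1)] $\Omega\subset\R^d$, $d\ge1$, is a bounded connected Lipschitz domain;
\item[\bf b2)] the function $\rho$ and the real symmetric matrix $a$ are measurable, bounded and uniformly positive;
\item[\bf b3)] $b_0$ and $b_1$ are nonnegative Lipschitz functions on $\partial\Omega$, with nonempty disjoint supports.
\end{itemize}
\item[\bf c)] \emph{The input} is $f(t)=\int_0^tg(s)\dd s$ with $g\in L^1_{\rm loc}[0,+\infty)$, and $f$ does not vanish identically on any interval $(0,\ep)$.
\end{itemize}
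A \emph{sample} is a body together with a kernel. The kernel is called \emph{singular} if there are $c>0$ and $\gamma\in(0,1)$ such that
\begin{equation}\label{eq:singular}
\hat N(\la)\ge c\la^{-\gamma}\qquad\mbox{for large real }\la\,.
\end{equation}
The body is called \emph{regular at the source} if, in a neighborhood of $\supp b_0$, the boundary is of class $C^1$ and $\rho$, $a$ are continuous up to the boundary.

\begin{Remark}\label{rem:first}
{\rm Two observations explain the scope of these conditions.
\begin{itemize}
\item Condition {\bf a)} expresses passivity. For a locally integrable kernel, $K(t)=\int_0^t(t-s)N(s)\dd s$. Every kernel considered in~\cite{AP} is singular. So are the Dirac delta (Fourier law), the subdiffusion laws $\hat N=\la^{\alpha}$, $0<\alpha<1$, and the sum of any of these with an arbitrary kernel satisfying~{\bf a)}.
\item Neither $\theta$ nor $q$ changes if $(a,N)$ is replaced by $(\kappa a,N/\kappa)$, $\kappa>0$. Hence a constant factor in $N$ cannot be identified.
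\end{itemize}}
\end{Remark}

\section{Comments and references}

Most identification results assume that one of the two objects, kernel or body, is given. For a known body see~\cite{JW,P15,P16,AP} and the references there. Avdonin, Ivanov and Wang~\cite{AIW} recover a bounded kernel in a known homogeneous rod from one boundary observation. They express equality of the data on $(0,T)$ as exponential closeness of Laplace transforms, in the manner of the local Borg--Marchenko theorem~\cite{Simon,Benn}, and we use the same device. In the opposite direction, Pandolfi~\cite{P17} identifies a coefficient of a viscoelastic string when the kernel is known.

The joint identification results that we know are of two kinds. Those of the first kind use data which are resolved in space. Durdiev~\cite{Durdiev} recovers the speed and the memory of a layered half-space from the lateral Fourier transform of a boundary trace. Romanov~\cite{Romanov} uses sources and receivers on the whole boundary. Janno~\cite{Janno} recovers a completely monotone kernel and the space operator from the whole state. The papers~\cite{CHS,GS} use infinitely many waves to recover the expansion at $t=0$ of a kernel which may depend on $x$, a dependence that we do not allow.

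The results of the second kind use scalar data and recover finitely many parameters of the memory. Kaltenbacher and Rundell~\cite{KR} identify finitely many fractional damping terms together with a one-dimensional coefficient. Jin and Kian, whose question is the closest to ours, identify in an unknown medium finitely many fractional orders with their weights~\cite{JK1} and the support bounds of a distributed order~\cite{JK2}. Such parameters are visible in asymptotic expansions of a single record. Theorem~\ref{thm:one} shows that a general kernel is not. We also mention that reflection and transmission data were combined in~\cite{KK} to recover two space dependent coefficients of a slab without memory.

Our argument is different. The Laplace transforms of the two fluxes trace an analytic curve in $\C^2$. \emph{The curve depends only on the body, and the kernel only changes its parametrization.} We show that the Riemann surface of this curve is the plane of the spectral parameter. So the curve determines that parameter, and hence the kernel. The factorization of a pair of functions through a common surface is a known tool in the theory of composition of meromorphic functions, see~\cite{ER,BN}.

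\section{The measurements and the results}

We solve Eq.~(\ref{eq:system}) with the conditions
\begin{equation}\label{eq:conditions}
\theta(x,0)=0\,,\qquad \theta(x,t)=f(t)b_0(x)\quad(x\in\partial\Omega)\,,
\end{equation}
and we record, for $0<t<T$,
\begin{equation}\label{eq:fluxes}
y_j(t)=-\int_{\partial\Omega}b_j\,q\cdot\nu\dd S\,,\qquad j=0,1
\end{equation}
($\nu$ is the exterior normal). So $y_0$ is the flux at the source and $y_1$ is a transmitted flux. The meaning of~(\ref{eq:conditions}) and~(\ref{eq:fluxes}) is made precise in Section~\ref{sec:solution}. The \emph{transfer functions} of the body are
\begin{equation}\label{eq:transfer}
m_j(z)=\frac1z\int_{\partial\Omega}b_j\,a\nabla u_z\cdot\nu\dd S\,,\quad\mbox{where}\quad \dv(a\nabla u_z)=z\rho u_z\,,\quad u_z|_{\partial\Omega}=b_0\,.
\end{equation}
They do not depend on the kernel.

We compare two samples driven by the same input, and a tilde marks the second one. The two samples need not have the same domain, sensors or dimension. We call them \emph{$T$-equivalent} if there is $\kappa>0$ such that
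\[
N=\kappa\tilde N\ \mbox{ on }[0,T)\,,\qquad m_j(z)=\tilde m_j(\kappa z)\ \mbox{ for all $z$ and $j=0,1$}\,.
\]
The first equality means that $K=\kappa\tilde K$ on $[0,T)$. This is our main result.

\begin{Theorem}\label{thm:main}
Assume one of the following conditions:
\begin{enumerate}
\item $T=+\infty$;
\item $T>0$ is arbitrary, $N$ is singular and both bodies are regular at the source.
\end{enumerate}
Then $y_0=\tilde y_0$ and $y_1=\tilde y_1$ on $(0,T)$ if and only if the samples are $T$-equivalent.
\end{Theorem}

A \emph{slab} is a body with $\Omega=(0,l)$, $b_0(0)=1$ and $b_1(l)=1$. Its \emph{impedance} is $Z=\sqrt{\rho a}$ and its \emph{travel time} is
\[
L=\frac1{\sqrt{N_0}}\int_0^l\sqrt{\rho/a}\dd x\,,\qquad N_0=\lim_{\la\to+\infty}\la\hat N(\la)\in(0,+\infty]\,.
\]
If $N_0<+\infty$ then $N$ is continuous for $t\ge 0$ and $N(0)=N_0$. If $N_0=+\infty$ then $L=0$.

\begin{Theorem}\label{thm:slab}
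Consider slabs with absolutely continuous impedances.
\begin{enumerate}
\item Let the kernels be arbitrary and $T>3L$. Then $y_0=\tilde y_0$ and $y_1=\tilde y_1$ on $(0,T)$ if and only if the samples are $T$-equivalent.
\item For every $T<3$ there are two samples with $L=\tilde L=1$ which have the same two fluxes on $(0,T)$, for every input, and whose kernels are not proportional on any interval $(0,\tau)$.
\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{cor:profile}
Two $T$-equivalent slabs differ only by the factor $\kappa$ in $a$ and by a change of the space variable. In particular, if $\rho=\tilde\rho=1$ then $\tilde l=l$ and $\tilde a=\kappa a$.
\end{Corollary}

Neither of the two fluxes can be omitted, even if the only unknown feature of the body is its thickness.

\begin{Theorem}\label{thm:one}
Fix $j\in\{0,1\}$. Let $N(t)=t^{\gamma-1}/\Gamma(\gamma)$ with $0<\gamma<1/5$, and let $l\ne1$ be close enough to $1$. There is a singular kernel $\tilde N$, with $N/2\le\tilde N\le2N$ and not proportional to $N$ on any interval, with the following property. The slabs $(0,1)$ with kernel $N$ and $(0,l)$ with kernel $\tilde N$, both with $\rho=a=1$, have the same flux $y_j$ on $(0,+\infty)$ for every input.
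\end{Theorem}

We add three comments.
\begin{enumerate}
\item For a slab, our experiment is the second one in~\cite{AP}, with the flux read at both ends. No initial temperature has to be prepared.
\item For a slab with $\rho=a=1$ and unknown thickness, the identification is still a linear deconvolution. In this case $m_0^2-m_1^2=1/z$, a familiar identity for transmission lines. So~(\ref{eq:key}) below gives $Y_0*Y_0-Y_1*Y_1=K*f*g$, where $Y_j=1*y_j$.
\item In general our results concern uniqueness, and we claim no stability estimate. We do not decide the case $T=3L$, nor that of bounded kernels with $d\ge2$ and $T<+\infty$.
\end{enumerate}

\section{The solution and the flux}\label{sec:solution}

By the Herglotz representation, the positive real functions which are $o(\la)$ for $\la\to+\infty$ are the functions
\begin{equation}\label{eq:herglotz}
\int_{[0,+\infty)}\frac{\la}{\la^2+\omega^2}\dd\sigma(\omega)\,,\qquad\sigma\ge0\,,\quad 0<\int\frac{\dd\sigma(\omega)}{1+\omega^2}<+\infty\,.
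\end{equation}
These are exactly the transforms of our kernels. Indeed, $\hat N(\la)/\la\to K(0)=0$, and conversely we can take $K(t)=\int(1-\cos\omega t)\omega^{-2}\dd\sigma$. The number $N_0$ is the mass of $\sigma$, and $N(t)=\int\cos\omega t\dd\sigma$ when this mass is finite. We put
\[
\zeta(\la)=\frac{\la}{\hat N(\la)}=\frac1{\la\hat K(\la)}\,,\qquad\la>0\,.
\]
By~(\ref{eq:herglotz}), $\zeta$ is continuous, increases to $+\infty$ and is $O(\la^2)$ for $\la\to+\infty$.

Let $(u,v)=\int_\Omega\rho uv\dd x$ and $E(u,v)=\int_\Omega a\nabla u\cdot\nabla v\dd x$. Let $\{\phi_n\}$ be an orthonormal basis of real Dirichlet eigenfunctions of $-\rho^{-1}\dv a\nabla$, with eigenvalues $\mu_n>0$. Let $B_j\in H^1(\Omega)$ be the solution of $\dv(a\nabla B_j)=0$ with trace $b_j$, and put
\[
E_j=E(B_0,B_j)\,,\qquad \beta_{jn}=(B_j,\phi_n)\,.
\]
We test~(\ref{eq:system}), (\ref{eq:conditions}) with $\phi_n$ and we find, for $\theta_n=(\theta,\phi_n)$ extended by zero to $t<0$,
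\begin{equation}\label{eq:modes}
\theta_n'+\mu_nN*\theta_n=\mu_n\beta_{0n}N*f\,.
\end{equation}
By a solution we mean a function $\theta\in C([0,+\infty);L^2(\Omega))$ which satisfies these equations in the sense of distributions.

The function $1/(\la+\mu_n\hat N)$ is positive real and asymptotic to $1/\la$. By~(\ref{eq:herglotz}) it is the transform of a continuous function $e_n$ with $|e_n(t)|\le1$. Convolution with $e_n$ shows that the only solution of~(\ref{eq:modes}) is $\theta_n=\beta_{0n}\,g*(1-e_n)$. Since $\{\beta_{0n}\}\in l^2$, the solution $\theta$ exists and is unique.

\subsection{The flux}

Green's formula turns~(\ref{eq:fluxes}) into $y_j=(\theta,B_j)'+E_jN*f$. As usual, this is taken as the definition of the flux when the data are not smooth. Hence
\[
y_j=(g*R_j)'\,,\qquad R_j=E_jK+\sum_n\beta_{0n}\beta_{jn}(1-e_n)\,,
\]
and $R_j$ is continuous and of polynomial growth. In the same way, (\ref{eq:transfer}) means that
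\begin{equation}\label{eq:weak}
zm_j(z)=E(u_z,v)+z(u_z,v)\quad\mbox{for every $v\in H^1(\Omega)$ with trace $b_j$}\,.
\end{equation}
We have $(u_z,\phi_n)=\mu_n\beta_{0n}/(z+\mu_n)$. So the choice $v=B_j$ gives
\begin{equation}\label{eq:series}
m_j(z)=\frac{E_j}z+\sum_n\frac{\mu_n\beta_{0n}\beta_{jn}}{z+\mu_n}\,,
\end{equation}
and therefore
\begin{equation}\label{eq:key}
\la\hat R_j(\la)=m_j(\zeta(\la))\,.
\end{equation}

Given $T<+\infty$, we write $u\approx v$ if $u(\la)-v(\la)=O(e^{-\tau\la})$ for real $\la\to+\infty$ and every $\tau<T$. For $T=+\infty$, $u\approx v$ means $u=v$. We recall that a Laplace transformable function $h$ vanishes on $(0,T)$ if and only if $\hat h\approx0$ (see~\cite[Appendix~2]{Simon}). By the Titchmarsh convolution theorem and Assumption~{\bf c)}, $g*h=0$ on $(0,T)$ implies $h=0$ on $(0,T)$. So~(\ref{eq:key}) shows that, whatever the input,
\begin{equation}\label{eq:data}
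y_j=\tilde y_j\ \mbox{ on }(0,T)\quad\Longleftrightarrow\quad m_j(\zeta)\approx\tilde m_j(\tilde\zeta)\,.
\end{equation}

\subsection{The transfer functions}

The next lemma uses standard elliptic estimates. Its proof is in the Appendix.

\begin{Lemma}\label{lem:elliptic}
For every body:
\begin{enumerate}
\item $E_0>0$ and $E_1<0$; in particular $m_1$ is not identically zero;
\item $m_1(z)=O(z^{-n})$ for $z\to+\infty$ and every $n$;
\item if the body is regular at the source, $\sqrt z\,m_0(z)$ has a finite limit $c>0$ for $z\to+\infty$.
\end{enumerate}
\end{Lemma}

Let $\Sigma_\delta=\{z\neq 0:|\arg z|<\pi-\delta\}$. For $z\in\Sigma_\delta$ and $\mu\ge0$ we have $|z+\mu|\ge(|z|+\mu)\sin(\delta/2)$. The following properties are then read from~(\ref{eq:series}).
\begin{itemize}
\item[\bf i)] $m_0$ and $m_1$ are meromorphic in $\C$ and $m_j(\bar z)=\overline{m_j(z)}$. The poles are real and the largest one is $0$. If $z$ is not real, then $m_0(z)$ is not real.
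\item[\bf ii)] $m_0$ maps $(0,+\infty)$ onto itself and has negative derivative. For $z,z'>0$ we have $m_0(z)\ge E_0/z$ and $|m_0(z)-m_0(z')|\ge E_0|1/z-1/z'|$.
\item[\bf iii)] $m_0$ and $m_1$ are Lipschitz on $[1,+\infty)$ and bounded on $\Sigma_\delta\cap\{|z|>1\}$. Moreover $|m_0(z)|\le C_\delta m_0(|z|)$ on $\Sigma_\delta$.
\end{itemize}

\section{Separation of the kernel from the body}

Given two bodies, property {\bf ii)} allows us to define the analytic functions
\[
\varphi=\tilde m_0^{-1}\circ m_0\,,\qquad D=m_1-\tilde m_1\circ\varphi\qquad\mbox{on }(0,+\infty)\,.
\]
The equality $D=0$ says that $(m_0,m_1)$ and $(\tilde m_0,\tilde m_1)$ trace the same curve.

\begin{Theorem}\label{thm:rigid}
If $D=0$, then $\varphi(z)=\kappa z$ for some $\kappa>0$.
\end{Theorem}

\Proof We recall the construction of the Riemann surface of an analytic curve (the \emph{analytic form} of~\cite[Ch.~I]{Weyl}). An \emph{element} is a pair $(P_0,P_1)$ of germs of meromorphic functions at $t=0$, with $P_0$ not constant and $t\mapsto(P_0(t),P_1(t))$ injective. Pairs which differ by a biholomorphic change of $t$ fixing $0$ are identified. The elements $(P_0(t_0+\cdot),P_1(t_0+\cdot))$, for small $t_0$, form a chart with coordinate $t_0$. With these charts every connected component of the set of all elements is a Riemann surface, on which $\pi_j=P_j(0)$ are meromorphic functions.

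\emph{Step 1: lifting.} Near any $z_0\in\C$ choose a coordinate $s$ in which $m_0$ is $m_0(z_0)+s^n$ or $s^{-n}$, and expand $m_1=\sum c_is^i$. Let $n'$ be the greatest common divisor of $n$ and of the indices $i$ with $c_i\ne0$. Then $m_j=P_j(t)$ with $t=s^{n'}$.

The pair $(P_0,P_1)$ is injective near $0$. In fact, two distinct points with the same value of $P_0$ are $t$ and $\omega t$, where $\omega\ne1$ and $\omega^{n/n'}=1$. By the choice of $n'$, the function $P_1(\omega t)-P_1(t)$ is not identically zero, so it has no zero for small $t\ne0$.

Call $h(z_0)$ this element. In the chart at $h(z_0)$, the map $h$ is $z\mapsto s(z)^{n'}$. So $h$ is a nonconstant holomorphic map of $\C$ into one component $S$, and $m_j=\pi_j\circ h$.

\emph{Step 2: $S$ is not compact.} Two meromorphic functions on a compact Riemann surface are algebraically dependent. So, if $S$ were compact, we would have a finite relation $\sum_{i\ge0}Q_i(m_0)m_1^i=0$ with polynomials $Q_i$ not all zero. Since $m_1\not\equiv0$, we can divide by a power of $m_1$ and assume $Q_0\not\equiv0$. For $z\to+\infty$ we have $E_0/z\le m_0(z)\to0$, so that $|Q_0(m_0(z))|\ge z^{-n}$ for some $n$ and all large $z$. By Lemma~\ref{lem:elliptic}, the other terms decay faster than every power. This is a contradiction.

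\emph{Step 3: $h$ is biholomorphic.} By Liouville's theorem the universal covering of $S$ is not the disk. By Step 2 and the uniformization theorem, we can identify $S$ with $\C$ or with $\C\setminus\{0\}$.

Conjugation of the coefficients of $(P_0,P_1)$ is an antiholomorphic involution $\iota$ of the set of elements, and $\iota(h(z))=h(\bar z)$. Hence $\iota$ preserves $S$. If $\iota$ fixes $h(z)$, then $m_0(z)=m_0(\bar z)$. So, by~{\bf i)},
\begin{equation}\label{eq:fixed}
\iota(h(z))=h(z)\quad\Longleftrightarrow\quad z\in\R\,.
\end{equation}
If $S=\C$ we place two fixed points of $\iota$ at $0$ and $1$, and then $\iota(s)=\bar s$. If $S=\C\setminus\{0\}$ we place one fixed point at $1$, and then $\iota(s)=\bar s$ or $\iota(s)=1/\bar s$.

An entire function which takes real values exactly on the real axis is affine. Indeed, its imaginary part has constant sign in the upper half plane and vanishes on $\R$, so it is a multiple of $\im z$.

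Suppose that $\iota(s)=1/\bar s$. Then $h=e^{iF}$ with $F$ entire, and~(\ref{eq:fixed}) shows that $F$ is real and affine. So $m_0=\pi_0\circ h$ has a real period, against~{\bf ii)}. Therefore $\iota(s)=\bar s$, and~(\ref{eq:fixed}) shows that $h$ is affine. It follows that $S=\C$ and that $h$ is biholomorphic.

\emph{Step 4: conclusion.} Let $\tilde h:\C\to\tilde S$ be the corresponding map of the second body. For $z>0$ we have $m_j=\tilde m_j\circ\varphi$ and $\varphi'>0$, so that $h(z)=\tilde h(\varphi(z))$. Hence $\tilde S=S$, and $\varphi$ is the restriction of the automorphism $\tilde h^{-1}\circ h$ of $\C$. So $\varphi(z)=\kappa z+\kappa'$ with $\kappa>0$ and $\kappa'$ real. The largest pole of both $m_0$ and $\tilde m_0$ is $0$, which gives $\kappa'=0$.\EndProof

Next we relate $D$ to the measurements.

\begin{Lemma}\label{lem:reduction}
$T$-equivalent samples have the same two fluxes on $(0,T)$. Conversely, if the two fluxes agree on $(0,T)$ then $D(\zeta)\approx0$; if in addition $D=0$, the samples are $T$-equivalent.
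\end{Lemma}

\Proof Since $0<\tilde\zeta=O(\la^2)$, a relation $1/u\approx1/\tilde\zeta$ implies $u\approx\tilde\zeta$. For $T$-equivalent samples $1/(\kappa\zeta)\approx1/\tilde\zeta$. So the first statement follows from~{\bf iii)} and~(\ref{eq:data}).

Now let the fluxes agree. Then $\tilde m_0(\varphi(\zeta))=m_0(\zeta)\approx\tilde m_0(\tilde\zeta)$, and {\bf ii)} gives
\begin{equation}\label{eq:close}
1/\varphi(\zeta)\approx1/\tilde\zeta\,.
\end{equation}
Hence $\tilde m_1(\varphi(\zeta))\approx\tilde m_1(\tilde\zeta)\approx m_1(\zeta)$, that is $D(\zeta)\approx0$. If $D=0$, Theorem~\ref{thm:rigid} gives $m_j(z)=\tilde m_j(\kappa z)$. Then~(\ref{eq:close}) says that the transform of $K-\kappa\tilde K$ is $\approx0$, so that $K=\kappa\tilde K$ on $[0,T)$.\EndProof

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:reduction} and analyticity, it is enough to show that $D(\zeta)\approx0$ implies $D(z)=0$ for large $z$. This is immediate if $T=+\infty$.

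In the second case, (\ref{eq:singular}) gives $\zeta(\la)\le C\la^{1+\gamma}$. Hence there is $c_1>0$ such that
\begin{equation}\label{eq:decay}
|D(z)|\le C\exp\bigl(-c_1z^{1/(1+\gamma)}\bigr)\qquad\mbox{for large real }z\,.
\end{equation}
The exponent $1/(1+\gamma)$ is larger than $1/2$, and this is the only use of the singularity. Fix $\delta>0$ so small that $\alpha=2(\pi-\delta)/\pi>1+\gamma$. We extend $D$ to a sector.

By {\bf iii)} and Lemma~\ref{lem:elliptic}, the functions $z\mapsto\sqrt r\,m_0(rz)$, $r\ge1$, are locally uniformly bounded on $\C\setminus(-\infty,0]$. For $r\to+\infty$ they tend to $cz^{-1/2}$ on the positive axis. By Vitali's theorem, $m_0(z)=cz^{-1/2}(1+o(1))$ for $|z|\to\infty$ in $\Sigma_{\delta/2}$. So $\psi(s)=-2\log m_0(e^s)$ satisfies
\[
\psi(s)=s-2\log c+o(1)\qquad(\re s\to+\infty\,,\ |\im s|<\pi-\delta/2)\,,
\]
and likewise for $\tilde\psi$.

Let $|\im s|<\pi-\delta$ and let $\re s$ be large. By Rouch\'e's theorem, the equation $\tilde\psi(s')=\psi(s)$ has exactly one root $s'$ in the disk of center $s+2\log(\tilde c/c)$ and radius $\delta/4$. This root is holomorphic in $s$ and real for real $s$. Thus $\varphi(e^s)=e^{s'}$ extends $\varphi$ to $\Sigma_\delta\cap\{|z|>r\}$, for some $r$, with values in $\Sigma_{\delta/2}\cap\{|z|>1\}$. By~{\bf iii)}, $D$ is holomorphic and bounded on $\Sigma_\delta\cap\{|z|>r\}$.

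For $r'$ large, $F(s)=D(r'+s^\alpha)$ is therefore holomorphic in $\Pi_0$, and continuous and bounded on its closure. By~(\ref{eq:decay}), for every $n$ the function $e^{ns}F(s)$ is bounded on the positive axis. The Phragm\'en--Lindel\"of theorem in the two quadrants shows that it is bounded in $\Pi_0$. Hence it is bounded by its supremum on the imaginary axis, that is $|F(s)|\le e^{-n\re s}\sup|F|$. We let $n\to+\infty$ and we find $F=0$, so that $D=0$.\EndProof

\section{The slab}

We first prove Corollary~\ref{cor:profile}. By Remark~\ref{rem:first} we can assume $\kappa=1$. In the variable $X=\int_0^x\dd x/a$, the function $u_z$ solves the string equation $u_{XX}=z\rho a\,u$ and vanishes at the right end. Moreover $-u(0)/u_X(0)=1/(zm_0(z))$. By Krein's uniqueness theorem (see~\cite{KW}), this function of $z$ determines the length of the string and its mass distribution. So the two slabs have the same range of $X$ and the same function $\rho a$ of $X$, which is the first statement. If $\rho=1$, the original variable is recovered as $x=\int_0^X\rho a\dd X$.\EndProof

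For Theorem~\ref{thm:slab} we use Remark~\ref{rem:first} to normalize each slab so that $\int_0^l\sqrt{\rho/a}\dd x=1$. This does not change the travel times. We regard $Z$ as a function of $s=\int_x^l\sqrt{\rho/a}\dd x\in[0,1]$. The next lemma is the classical expansion in multiple reflections.

\begin{Lemma}\label{lem:UV}
Let $Z$ be absolutely continuous. Then $m_0(k^2)=V(k)/U(k)$ and $m_1(k^2)=-1/U(k)$, where $U$ and $V$ are even entire functions, $V(0)=1$ and
\begin{equation}\label{eq:UV}
V=\frac{c_V}2e^k\bigl(1+e^{-2k}+\hat p_+(k)\bigr)\,,\qquad U=\frac{c_U}2ke^k\bigl(1-e^{-2k}+\hat p_-(k)\bigr)\,.
\end{equation}
Here $c_V=\sqrt{Z(1)/Z(0)}$, $c_U=1/\sqrt{Z(0)Z(1)}$ and $p_\pm(t)=p(t)\pm p(2-t)$ for a real function $p\in L^1(0,2)$. Every real $p$ of small enough norm is obtained from a slab with $Z(0)=1$.
\end{Lemma}

\Proof Let $(Zu_s)_s=k^2Zu$, $u(0)=0$, $Zu_s(0)=1$. Then $u_z=u/u(1)$ for $z=k^2$, and the formulas for $m_j$ hold with $U=k^2u(1)$ and $V=Zu_s(1)$.

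Put $r=Z_s/(2Z)\in L^1(0,1)$ and $A_\pm=\sqrt{Z(0)Z}\,(u_s\pm ku)$. Then
\[
\partial_sA_\pm=\pm kA_\pm-rA_\mp\,,\qquad A_\pm(0)=1\,.
\]
Iteration gives
\[
e^{-k}A_+(1)=1+\sum_{n\ge1}(-1)^n\int_{1>s_1>\dots>s_n>0}r(s_1)\cdots r(s_n)\,e^{-2k(s_1-s_2+s_3-\cdots)}\dd s_1\cdots\dd s_n\,.
\]
The alternating sum lies in $[0,1]$. So the $n$-th term is the transform of a function $p_n\in L^1(0,2)$ with $\|p_n\|\le\|r\|^n/n!$. Put $p=\sum p_n$. Since $A_-$ is obtained from $A_+$ by changing the sign of $k$, we get~(\ref{eq:UV}).

The map $r\mapsto p$ is analytic from $L^1(0,1)$ to $L^1(0,2)$. Its derivative at $0$ is the isomorphism $r\mapsto-\frac12r(t/2)$. So the last statement follows from the inverse function theorem, with $l=1$ and $\rho=a=Z$.\EndProof

By the Riemann--Lebesgue lemma and evenness, for $|k|\to\infty$ in $\C$ we have
\begin{equation}\label{eq:asymptotics}
V(k)=c_V\bigl(\cosh k+o(e^{|\re k|})\bigr)\,,\qquad U(k)=c_Uk\bigl(\sinh k+o(e^{|\re k|})\bigr)\,.
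\end{equation}

\subsection{More than three travel times are enough}

We prove the first statement of Theorem~\ref{thm:slab}. Again we must deduce $D=0$ from $D(\zeta)\approx0$. The decay of $D$ may now be too slow for an argument in a sector. So we construct a distance between the two curves which is defined in a full neighborhood of infinity.

\emph{Step 1: the real axis.} If $k=\sqrt{\zeta(\la)}$ then $k/\la\to L$. Since $T>3L$, there is $\ep>0$ such that $D(k^2)=O(e^{-(3+3\ep)k})$. Put $w(k)=\sqrt{\varphi(k^2)}$. By the definitions of $\varphi$ and $D$,
\begin{equation}\label{eq:ratio}
\frac{V(k)}{\tilde V(w(k))}=\frac{U(k)}{\tilde U(w(k))}=1+U(k)D(k^2)=1+O(e^{-(2+2\ep)k})\qquad(k\to+\infty)\,.
\end{equation}
So~(\ref{eq:asymptotics}) shows that $w(k)-k$ has a real limit $\xi_*$, and that $e^{\xi_*}=c_V/\tilde c_V=c_U/\tilde c_U$.

\emph{Step 2: the distance.} For complex $k\neq 0$ and $\xi$ put
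\[
H(k,\xi)=e^{-k}\left[\frac{\tilde V(k+\xi)-V(k)}{\tilde c_V}+\frac{\tilde U(k+\xi)-U(k)}{\tilde c_U\,k}\right].
\]
In $H(-k,-\xi)$ the factor is $e^k$ and the second fraction changes sign. By~(\ref{eq:asymptotics}),
\begin{equation}\label{eq:limitH}
H(k,\xi)\to e^\xi-e^{\xi_*}\qquad(|k|\to\infty\,,\ \re k\ge-C)
\end{equation}
for every $C$, locally uniformly in $\xi$. Let $\re k>-1$ and $|k|>k_0$, with $k_0$ large. By Rouch\'e's theorem $H(k,\cdot)$ has exactly one zero $\xi(k)$ in the disk $|\xi-\xi_*|<1$. It is holomorphic in $k$, it tends to $\xi_*$, and $\xi(\bar k)=\overline{\xi(k)}$. We define
\[
G(k)=H(-k,-\xi(k))\,.
\]
If $G=0$, both fractions vanish at $\xi=\xi(k)$. Then $\tilde m_j((k+\xi(k))^2)=m_j(k^2)$ for $j=0,1$, and $D=0$. So it remains to prove that $G=0$.

\emph{Step 3: decay in a half plane.} For real $k\to+\infty$, (\ref{eq:ratio}) gives
\[
H(k,w(k)-k)=O(e^{-(2+2\ep)k})\,,\qquad H(-k,k-w(k))=O(e^{-2\ep k})\,.
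\]
By~(\ref{eq:limitH}), $\partial_\xi H(k,\xi)\to e^\xi$. So the first estimate implies $\xi(k)=w(k)-k+O(e^{-(2+2\ep)k})$. By~(\ref{eq:asymptotics}) and Cauchy's inequalities, $H(-k,\xi)$ and $\partial_\xi H(-k,\xi)$ are $O(e^{2\re k})$ for $\re k\ge0$ and bounded $\xi$. So the second estimate implies $G(k)=O(e^{-2\ep k})$ on the positive axis.

Moreover $G$ is of exponential type and is bounded on the imaginary axis. We increase $k_0$ and apply the Phragm\'en--Lindel\"of theorem to $e^{2\ep k}G(k)$ in the two truncated quadrants. We obtain
\begin{equation}\label{eq:Gdecay}
|G(k)|\le Ce^{-2\ep\re k}\qquad(\re k\ge0\,,\ |k|>k_0)\,.
\end{equation}
By~(\ref{eq:limitH}), $G$ tends to $e^{-\xi_*}-e^{\xi_*}$ along every vertical line in $\Pi_0$. This is compatible with~(\ref{eq:Gdecay}) only if $\xi_*=0$.

\emph{Step 4: gluing the two half planes.} Write $H(k,\xi)=(\xi-\xi(k))H_1(k,\xi)$. The function $H_1$ is holomorphic, and by~(\ref{eq:limitH}) it tends to $(e^\xi-1)/\xi$ locally uniformly. Hence, for $|\re k|<1$ and $|k|>k_0$,
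\[
G(k)=-\bigl(\xi(k)+\xi(-k)\bigr)J(k)\,,\qquad J(k)=H_1(-k,-\xi(k))\to1\quad(|k|\to\infty)\,.
\]
So $|G(-k)|=|G(k)|e^{\chi(k)}$, where $\chi(k)=\log|J(-k)/J(k)|$ is harmonic for large $|k|$ and tends to zero. Since $J(\bar k)=\overline{J(k)}$, the function $\chi$ vanishes on the imaginary axis. Its gradient tends to zero in the strip $|\re k|\le1/2$. After increasing $k_0$, we have $|\chi(k)|\le\ep|\re k|$ in this strip.

On $\{|k|>k_0\}$ define
\[
v(k)=\log|G(\pm k)|+\ep|\re k|\qquad\mbox{for }\pm\re k\ge0\,.
\]
This function is subharmonic off the imaginary axis. For $|\re k|<1/2$ it equals
\[
\log|G(k)|+\max\{\ep\re k\,,\ \chi(k)-\ep\re k\}\,,
\]
which is subharmonic too. If $v\not\equiv-\infty$, its mean on the circle $|k|=R$ is a finite convex function of $\log R$, hence at least $-C\log R$ for large $R$. But by~(\ref{eq:Gdecay}) this mean is at most $C-2\ep R/\pi$. So $v\equiv-\infty$ and $G=0$.\EndProof

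\subsection{Fewer than three travel times are not enough}

We prove the second statement of Theorem~\ref{thm:slab}. We can assume $T=3-\ep$ with $0<\ep<1$. The second slab is $(0,1)$ with $\tilde\rho=\tilde a=1$, so that $\tilde V(w)=\cosh w$ and $\tilde U(w)=w\sinh w$.

\emph{Step 1: the first slab.} For a small $u\in L^1(0,2)$, extended by zero, put
\[
Q(u)=\sum_{n\ge2}\frac{(-1)^n}{n(n-1)}u^{*n}\,,\quad\mbox{so that}\quad\widehat{Q(u)}=(1+\hat u)\log(1+\hat u)-\hat u\,.
\]
Let $\eta>0$ be small. We look for $p_+$, even with respect to $t=1$, such that
\[
p_+(t)=\begin{cases}\eta t+c\,,&0<t<\ep\,,\\[1mm]
-\frac12\int_0^tQ(p_+)-\frac12\int_0^{2-t}Q(p_+)\,,&\ep<t<2-\ep\,.\end{cases}
\]
The constant $c$ is chosen so that the right hand side, extended evenly, has zero mean on $(0,2)$. On a ball of radius $C\eta$ in $L^1(0,2)$, the map $Q$ has size $O(\eta^2)$ and Lipschitz constant $O(\eta)$. So the contraction principle gives a solution of norm $O(\eta)$. Next define
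\begin{equation}\label{eq:pminus}
p_-(t)=p_+(t)+\int_0^t\bigl(p_++Q(p_+)\bigr)\,,\qquad0<t<2-\ep\,.
\end{equation}
Since $\int_0^tp_++\int_0^{2-t}p_+=\int_0^2p_+=0$, we have $p_-(t)+p_-(2-t)=0$ on $(\ep,2-\ep)$. So $p_-$ extends to $(0,2)$ as an odd function with respect to $t=1$. These formulas also show that $p_\pm$, extended by zero, have total variation $O(\eta)$. Hence
\begin{equation}\label{eq:small}
|\hat p_\pm(k)|\le C\eta/(1+|k|)\qquad(\re k\ge0)\,.
\end{equation}
The first slab is the one given by Lemma~\ref{lem:UV} for $p=(p_++p_-)/2$. From $V(0)=1$ and $\hat p_+(0)=0$ we get $c_V=1$, and so $c_U=1$.

\emph{Step 2: the change of parameter.} Put $A=1+\hat p_+$, $B=1+\hat p_-$ and
\[
w(k)=k\left[\frac BA+e^{-2k}\left(\frac{2B}{A^3}-\frac{A+B}{A^2}\right)\right].
\]
Let $k\to+\infty$. The transform of~(\ref{eq:pminus}) is $k(B-A)=A\log A+O(e^{-(2-\ep)k})$. So
\begin{equation}\label{eq:w}
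w=k+\log A+O(e^{-(2-\ep)k})\,.
\end{equation}
It follows that $\cosh w=V\,(1+O(e^{-(2-\ep)k}))$ and $\tanh w=1-2e^{-2k}A^{-2}+O(e^{-3k})$. Therefore
\[
w\tanh w=k\left[\frac BA-e^{-2k}\frac{A+B}{A^2}+O(e^{-3k})\right]=\frac UV\bigl(1+O(e^{-3k})\bigr)\,,
\]
and $w\sinh w=U\,(1+O(e^{-(2-\ep)k}))$. Since $1/U=O(e^{-k})$, we conclude that
\begin{equation}\label{eq:match}
\tilde m_j(w(k)^2)-m_j(k^2)=O(e^{-(3-\ep)k})\,,\qquad j=0,1\,.
\end{equation}

\emph{Step 3: the kernels.} Take $N(t)=e^{-t}$. Then $\zeta=k^2$, where $k=\sqrt{\la(\la+1)}$ belongs to $\Pi_0$ and $|k|\ge|\la|$ for $\la\in\Pi_0$. Define $\tilde N$ by $\tilde\zeta=w(k)^2$, so that its transform is $(k/w)^2/(\la+1)$.

We have $w/k=1$ when $A=B=1$. So, by~(\ref{eq:small}), this transform differs from $1/(\la+1)$ by at most $C\eta|\la+1|^{-2}$ in $\Pi_0$. On the other hand $\re\,(\la+1)^{-1}\ge|\la+1|^{-2}$. For small $\eta$, $\tilde N$ is therefore a kernel with $\tilde N_0=1$. Both travel times are $1$, and the fluxes agree on $(0,T)$ by~(\ref{eq:match}) and~(\ref{eq:data}).

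Suppose that the kernels are proportional on $(0,\tau)$. Then they are equal there, and $w-k$ decays exponentially. By~(\ref{eq:w}) so does $\hat p_+$, and $p_+$ vanishes near $t=0$. This is false since $\eta\ne0$.\EndProof

\subsection{One flux is not enough}

We prove Theorem~\ref{thm:one}. For the slab $(0,1)$ and $z=k^2$ we have $m_0=k^{-1}\coth k$ and $m_1=-1/(k\sinh k)$. For the slab $(0,l)$ we have $\tilde m_j(z)=l\,m_j(l^2z)$. We compute
\[
-\frac{2zm_0'}{m_0}=1+\frac{2k}{\sinh2k}\,,\qquad-\frac{2zm_1'}{m_1}=1+k\coth k=2+2\sum_{n\ge1}\frac z{z+n^2\pi^2}\,.
\]
These functions are bounded away from zero for $|\arg z|\le3\pi/5$. This is clear near $0$ and near infinity, so we only have to exclude zeros. The second function is positive for $z>0$ and not real for $z\notin\R$. For the first one, by symmetry, let $2k=u+iv$ with $0<v\le u\tan(3\pi/10)<1.4u$. If $v\le\pi$, then $\im(\sinh2k+2k)>0$. If $v>\pi$, then $u>2$ and $|\sinh2k|\ge\sinh u>1.8u>|2k|$.

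Thus $\psi(s)=\log((-1)^jm_j(e^s))$ satisfies $|1/\psi'|\le C$ in the strip $|\im s|<3\pi/5$. Fix $\alpha$ with $(1+\gamma)\pi/2<\alpha<3\pi/5$. Start from a point $s$ with $|\im s|<\alpha$ and follow the holomorphic vector field $-1/\psi'$ for the time $\log l$. If $l$ is close to $1$, we reach a point $s'$, holomorphic in $s$, with $\psi(s')=\psi(s)-\log l$ and $|s'-s|\le C|\log l|$. So $\Phi(e^s)=l^{-2}e^{s'}$ is real on the positive axis and satisfies
\[
\tilde m_j(\Phi(z))=m_j(z)\,,\qquad|\Phi(z)/z-1|\le C|l-1|\qquad(|\arg z|<\alpha)\,.
\]

Define $\tilde N$ by $\tilde\zeta=\Phi(\zeta)=\Phi(\la^{1+\gamma})$. Its transform is holomorphic and equal to $\la^{-\gamma}(1+O(l-1))$, uniformly in the sector $|\arg\la|<\alpha/(1+\gamma)$. So it is positive real. The sector is wider than $\Pi_0$, and inversion along a Hankel contour shows that $\tilde N$ is analytic for $t>0$, with $|\tilde N(t)-N(t)|\le C|l-1|t^{\gamma-1}$. By~(\ref{eq:data}), $y_j=\tilde y_j$ for all times.

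If $N=\kappa\tilde N$ on an interval, the same holds for every $t>0$. Then $\Phi(z)=\kappa z$ and $l\,m_j(l^2\kappa z)=m_j(z)$. The positions of the poles give $l^2\kappa=1$, and so $l=1$, which was excluded.\EndProof

\section{Appendix: justification of the elliptic estimates}

We prove the three statements of Lemma~\ref{lem:elliptic}. We write $E(u)=E(u,u)$ and $\|u\|^2=(u,u)$, and we take $z>0$. The Fourier coefficients of $u_z$ show that $\|u_z\|\le\|B_0\|$ and that $\|u_z\|\to0$ for $z\to+\infty$.

\medskip
\emph{Statement 1.} The function $b_0$ is not constant, so $E_0>0$. By the maximum principle and the Harnack inequality, $B_0$ and $B_1$ are strictly positive in $\Omega$. So $|B_0-B_1|$ is different from $B_0+B_1$. These two functions have the same trace $b_0+b_1$, and $B_0+B_1$ is the only minimizer of $E$ with this trace. Hence
\[
E(B_0+B_1)<E(|B_0-B_1|)=E(B_0-B_1)\,,
\]
which means $E_1<0$.

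\medskip
\emph{Statement 2.} Let $\chi$ be a Lipschitz function which vanishes on $\supp b_0$. We test the equation of $u_z$ with $\chi^2u_z\in H_0^1(\Omega)$ and we get the Caccioppoli inequality
\[
\int_\Omega\chi^2\bigl(|\nabla u_z|^2+zu_z^2\bigr)\dd x\le C\int_\Omega|\nabla\chi|^2u_z^2\dd x\,.
\]
We apply it repeatedly with nested cutoff functions, and each application gains a factor $1/z$. So the $H^1$ norm of $u_z$ outside any neighborhood of $\supp b_0$ is $O(z^{-n})$ for every $n$. It remains to use~(\ref{eq:weak}) with an extension $v$ of $b_1$ which vanishes near $\supp b_0$.

\medskip
\emph{Statement 3.} By~(\ref{eq:weak}) with $v=u_z$, the number $k^2m_0(k^2)$ is the minimum of $E(u)+k^2\|u\|^2$ over the functions with trace $b_0$. We prove that
\[
\lim_{k\to+\infty}k\,m_0(k^2)=c:=\int_{\partial\Omega}b_0^2\sqrt{\rho\,a\nu\cdot\nu}\dd S\,.
\]

Fix $\eta>0$. Extend $\nu$ continuously near $\supp b_0$, and multiply the continuous field $\sqrt{\rho/(a\nu\cdot\nu)}\;a\nu$ by a cutoff function and by $1-\eta/2$. Uniform approximation then gives a smooth field $W$ such that
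\[
a^{-1}W\cdot W\le\rho\ \mbox{ in }\Omega\,,\qquad W\cdot\nu\ge(1-\eta)\sqrt{\rho\,a\nu\cdot\nu}\ \mbox{ on }\supp b_0\,.
\]
The first inequality implies $a\nabla u\cdot\nabla u+k^2\rho u^2\ge kW\cdot\nabla(u^2)$. We take $u=u_{k^2}$ and integrate by parts. We find
\[
k\,m_0(k^2)\ge(1-\eta)c-C_\eta\|u_{k^2}\|^2\,.
\]
So the lower limit is at least $c$.

For the upper limit, let $h$ be a $C^1$ function in a neighborhood of $\supp b_0$, positive in $\Omega$, such that $h=0$ and $\nabla h=-\alpha\nu$ on $\partial\Omega$, with $\alpha(x)>0$. Let $B$ be a Lipschitz extension of $b_0$ with compact support in this neighborhood. The test function $u=Be^{-kh}$ gives
\[
k\,m_0(k^2)\le k\int_\Omega e^{-2kh}B^2(a\nabla h\cdot\nabla h+\rho)\dd x+o(1)\ \longrightarrow\ \int_{\partial\Omega}b_0^2\,\frac{\alpha^2a\nu\cdot\nu+\rho}{2\alpha}\dd S\,,
\]
as is seen by taking $h$ as a local coordinate. Multiplying $h$ by a smooth positive function, we can make $\alpha$ uniformly as close as we wish to $\sqrt{\rho/(a\nu\cdot\nu)}$ on $\supp b_0$. For this value of $\alpha$ the last integral equals $c$, and the proof is complete.\EndProof

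\begin{thebibliography}{99}

\bibitem{AIW} Avdonin, S.A., Ivanov, S.A., Wang, J.M., Inverse problems for the heat equation with memory, arXiv:1612.02129.

\bibitem{AP} Avdonin, S., Pandolfi, L., A linear algorithm for the identification of a weakly singular relaxation kernel using two boundary measurements, arXiv:1609.07918.

\bibitem{BN} Beardon, A.F., Ng, T.W., Parametrizations of algebraic curves, \emph{Ann. Acad. Sci. Fenn. Math.} {\bf 31} 541--554, 2006.

\bibitem{Benn} Bennewitz, C., A proof of the local Borg--Marchenko theorem, \emph{Comm. Math. Phys.} {\bf 218} 131--132, 2001.

\bibitem{CHS} Covi, G., de Hoop, M., Salo, M., Propagation of singularities and inverse problems for the viscoacoustic wave equation, arXiv:2603.24497.

\bibitem{Durdiev} Durdiev, D.K., An inverse problem for determining two coefficients in an integrodifferential wave equation, \emph{Sib. Zh. Ind. Mat.} {\bf 12}(3) 28--40, 2009.

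\bibitem{ER} Eremenko, A., Rubel, L.A., The arithmetic of entire functions under composition, \emph{Adv. Math.} {\bf 124} 334--354, 1996.

\bibitem{GS} Grebnev, H., Stefanov, P., High frequency wave propagation for the viscoelastic wave equation with singular memory, arXiv:2608.30138.

\bibitem{Janno} Janno, J., Inverse problems for a generalized fractional diffusion equation with unknown history, arXiv:2402.00482.

\bibitem{JW} Janno, J., von Wolfersdorf, L., Inverse problems for memory kernels by Laplace transform methods, \emph{Z. Anal. Anwendungen} {\bf 19} 489--510, 2000.

\bibitem{JK1} Jin, B., Kian, Y., Recovering multiple fractional orders in time-fractional diffusion in an unknown medium, \emph{Proc. R. Soc. A} {\bf 477} 20210468, 2021.

\bibitem{JK2} Jin, B., Kian, Y., Recovery of a distributed order fractional derivative in an unknown medium, \emph{Commun. Math. Sci.} {\bf 21}, 2023.

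\bibitem{KR} Kaltenbacher, B., Rundell, W., Determining damping terms in fractional wave equations, arXiv:2112.00080.

\bibitem{KW} Kotani, S., Watanabe, S., Krein's spectral theory of strings and generalized diffusion processes, in \emph{Functional analysis in Markov processes,} Lecture Notes in Math. 923, Springer, Berlin, 235--259, 1982.

\bibitem{KK} Kristensson, G., Krueger, R.J., Direct and inverse scattering in the time domain for a dissipative wave equation, I and II, \emph{J. Math. Phys.} {\bf 27} 1667--1693, 1986.

\bibitem{P15} Pandolfi, L., A linear algorithm for the identification of a relaxation kernel using two boundary measures, \emph{Inverse Problems} {\bf 31} 105003, 2015.

\bibitem{P16} Pandolfi, L., Identification of the relaxation kernel in diffusion processes and viscoelasticity with memory via deconvolution, arXiv:1603.04321.

\bibitem{P17} Pandolfi, L., Identification of a space varying coefficient of a linear viscoelastic string of Maxwell-Boltzman type, arXiv:1702.06770.

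\bibitem{Romanov} Romanov, V.G., On the determination of the coefficients in the viscoelasticity equations, \emph{Siberian Math. J.} {\bf 55}(3), 2014.

\bibitem{Simon} Simon, B., A new approach to inverse spectral theory, I. Fundamental formalism, \emph{Ann. of Math.} {\bf 150} 1029--1057, 1999.

\bibitem{Weyl} Weyl, H., \emph{The concept of a Riemann surface,} third edition, Addison-Wesley, Reading MA, 1964.

\end{thebibliography}
\end{document}
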